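\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\rms}[1]{\left\| #1 \right\|_{\mathrm{rms}}}

\begin{document}

\begin{frontmatter}
\title{Sharp order barriers for Krylov subspace recycling in one-step
stiff timestepping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Most of the work in an exponential or linearly implicit integrator goes
into building Krylov subspaces. We find the highest order that a
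one-step method can reach with $r$ successive subspaces per step, however
they are recycled. We treat semilinear systems of arbitrary dimension
with smooth nonlinearity, smooth solution and a sectorial linear part
$L$ accessed by matrix-vector products. Order $p$ means error $O(h^p)$
from every starting value within $h^p$ of the solution. The number of
products must be independent of the dimension, and only polylogarithmically
many may be made outside the subspaces. Uniformly in the stiffness, the
maximal order is $r+1$ for subspaces of $L$, $2r+1$ for subspaces of the
Jacobian at the start of the step, and $2^{r+1}-1$ for subspaces of
arbitrary matrices assembled from $L$ and known data. We also find the
maximal order when $\norm{L}\le h^{-\gamma}$, for every $\gamma>1$. For a
single subspace of $L$ it is $2+\lfloor 1/(\gamma-1)\rfloor$. The barriers
hold for nonlinear and randomised methods, and are attained by substepping
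schemes with an explicit corrector.
\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper concerns timestepping for large stiff systems
\begin{equation}
\frac{du}{dt}=Lu+F(t,u),\qquad u(t)\in\R^N,\quad t\in[0,1],
\label{ode}
\end{equation}
such as spatially discretised advection-diffusion-reaction equations.
Exponential integrators \cite{HO10} treat the stiff matrix $L$ through
matrix functions. The simplest, with timestep $h$, is ETD1,
\[
u_{n+1}=u_n+h\varphi_1(hL)g_n,\qquad g_n=Lu_n+F(t_n,u_n),\qquad
\varphi_1(z)=\frac{e^z-1}{z}.
\]
The matrix function is commonly evaluated by projection onto the Krylov
subspace $\Kry_m(L,g_n)=\mathrm{span}\{g_n,Lg_n,\dots,L^{m-1}g_n\}$. For
symmetric $L$ this takes a dimension $m$ of roughly $(h\norm{L})^{1/2}$
\cite{HL97}. Schemes of higher order build several subspaces one after
another, and their number largely determines the cost.

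Much effort has gone into reducing that number. Exponential Runge--Kutta
methods of stiff orders four, five and six are known with four, five and
six sequential groups of stages \cite{Luan,LA}. When the Jacobian is used,
stiff orders four and five are known with two and three projections
\cite{RT}. A single subspace is enough for high \emph{classical} order.
This is so for the exponential-Krylov methods of \cite{TS}, and for
exponential Taylor methods, which however become unstable on stiff
problems at higher orders \cite{KO}. Lord and Stone \cite{LS} recycle one
subspace through any number of substeps, and use the substeps to form a
corrector of order two. They suggest that more substeps and better
correctors might remove further error terms and so lead to a high order
Runge--Kutta framework based on recycling.

We determine how far such a framework can go. With a single subspace of
$L$ and at most polylogarithmically many further products, the maximal
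order on problems with $\norm{L}\le h^{-\gamma}$ is exactly
\[
2+\left\lfloor\frac{1}{\gamma-1}\right\rfloor .
\]
Every order is therefore available when $\gamma$ is close enough to one,
but for $\gamma>2$ no choice of substeps or correctors gives more than
order two. This is one case of Theorem~\ref{main}. The theorem covers any
number of subspaces and three choices of the matrix that generates them.
For symmetric $L$ it also covers larger budgets of additional products.
Throughout, the methods are one-step methods, the problems have smooth
solutions and unrestricted dimension, and a method of order $p$ must
tolerate an error of size $h^p$ in its starting value.

For unrestricted stiffness the maximal orders are $r+1$, $2r+1$ and
$2^{r+1}-1$. These numbers are familiar from nonstiff theory, where they
arise for simple, modified Newton and full Newton iteration of
Runge--Kutta stages \cite{JKN}. A related barrier for parallel
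Runge--Kutta methods is in \cite{IN}, and stopping errors in the stiff
case are studied in \cite{Sp94,Sp95}. Those results concern particular
families of formulae. In the nonstiff setting there is no barrier of our
kind, since explicit methods reach every order without any subspace. Our
contribution is the barrier for all algorithms in the stiff setting, its
exact dependence on $\gamma$, and the proof that it is attained.

We use several known devices. Random rotations are a standard way to hide
a matrix from an algorithm, see \cite{DEM,Shamir}, and our chain of
rotations is a linear analogue of pointer chasing \cite{NW93}. The
schemes combine Radau collocation \cite{HW}, extrapolation from a short
step as in projective integration \cite{GK}, the reduction of polynomial
forcing to one starting vector \cite{NW12}, and the summation by parts
used for weakened stiff order conditions \cite{HO05}.

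Section~\ref{sec:model} defines the methods and states the theorem.
Section~\ref{sec:lower} bounds the local error of an arbitrary method from
below. Section~\ref{sec:upper} constructs schemes of maximal order, and
Section~\ref{sec:examples} works out some special cases.

\section{Krylov phases and the attainable order}
\label{sec:model}

Norms are Euclidean, or the corresponding operator norms. We fix an angle
$\theta\in[0,\pi/2)$ and work under the usual hypotheses for parabolic
problems.

\begin{assumption}
\label{ass}
The numerical range of $L$ lies in the sector
$\Sigma=\{z:|\arg(-z)|\le\theta\}\cup\{0\}$. The function $F$ is defined on
$[0,1]\times\R^N$, and $u$ is a solution of \eqref{ode}. The derivatives of
orders $0,\dots,s$ of $u$ on $[0,1]$, and of $F$ in the tube
$\norm{y-u(t)}\le1$, are continuous and bounded by $\kappa$.
\end{assumption}

The case $\theta=0$ is that of symmetric negative semidefinite $L$.

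At the start of a step a method is given $t_n=nh$, $u_n$, $h$, the
constants $\theta$ and $\kappa$, a bound $\Lambda\ge\norm{L}$ and the whole
function $F$. It keeps nothing else from earlier steps. It may use random
numbers and any measurable operations, but it learns about $L$ only from
products $Lz$. Most of these products are grouped into phases.

\begin{definition}
A \emph{Krylov phase} has one of the following types.
\begin{itemize}
\item[I.] The method chooses finitely many starting vectors $z$ and an
integer $m$, and receives $Lz,\dots,L^mz$ for each of them.
\item[II.] As in type I, except that any of the sequences may be formed
with $J_n=L+F_u(t_n,u_n)$ in place of $L$.
\item[III.] The method receives $Lz_1,\dots,Lz_m$, where $z_i$ is an affine
function of $Lz_1,\dots,Lz_{i-1}$. The affine maps are arbitrary, but are
chosen before the phase starts.
\end{itemize}
\end{definition}

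A phase supplies the Arnoldi basis $V_m$ and projected matrix $H_m$ of each
of its subspaces, and these may be reused at will for the rest of the
step. Subspaces that can be built in parallel count as one phase. Type III
includes the Krylov subspaces of every matrix, of any size, that is
assembled by sums and products from copies of $L$ and known matrices.
Examples are Jacobians at previously computed stages and the Newton matrix
of an implicit Runge--Kutta method.

\begin{definition}
An \emph{$(r,\beta)$-method} of a given type performs in each step at most
$r$ phases of that type and at most $\ell$ \emph{free products}, where
\[
\ell\le Ch^{-\beta}|\log h|^{C}\qquad\text{for small }h
\]
and $C$ is independent of $h$ and $\Lambda$. Free products may come before,
between or after the phases, and their arguments may depend in any way on
what is known. The total number of products in a step is bounded in terms
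of $h,\Lambda,\theta,\kappa$, independently of $N$.
\end{definition}

The last condition only stops the method from reading off $L$ column by
column. The recycling schemes of \cite{LS} based on ETD1 are
$(1,0)$-methods of type I for any number of substeps. Indeed every substep
lies in $u_n+\Kry_m(L,g_n)$, so the only free product needed is $Lu_n$.

\begin{definition}
\label{def:order}
A method has \emph{order $p$ at stiffness exponent $\gamma$} if there is an
$s$ with the following property. For every $\kappa$ there are $C,h_0>0$
such that
\begin{equation}
\norm{u_0-u(0)}\le h^p\quad\Longrightarrow\quad
\max_{t_n\le1}\E\norm{u_n-u(t_n)}\le Ch^p
\label{order}
\end{equation}
for all $h\le h_0$, all $N$, and all problems that satisfy
Assumption~\ref{ass} and $\norm{L}\le\Lambda=h^{-\gamma}$. For
$\gamma=\infty$ we require this for every $\Lambda$, with the same $C$ and
$h_0$.
\end{definition}

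The expectation is over the random numbers of the method, if it uses any.
A convergence proof by stability and consistency gives an estimate of the
form \eqref{order}. Allowing an error in $u_0$ amounts to asking that the
method can be restarted from a value as accurate as its own output. Our
lower bound uses this allowance.

For types I, II and III respectively, put
\[
\chi(a)=a+1,\qquad \chi(a)=a+2,\qquad \chi(a)=2a+1 .
\]
Write $\chi^r$ for the $r$-fold iterate, and let $p_k=\chi^r(k+1)$ for
$k\ge0$. Thus $p_k$ is $k+1+r$, $k+1+2r$ or $2^r(k+2)-1$.

\begin{theorem}
\label{main}
Let $r\ge1$, $\beta\ge0$ and $\Gamma=\gamma-2\beta\in(1,\infty]$. Suppose
that $\beta=0$, or $\theta=0$, or $\gamma=\infty$. Then the maximal order of
an $(r,\beta)$-method at stiffness exponent $\gamma$ is
\begin{align*}
P_{\rm I}&=r+1+\left\lfloor\frac{r}{\Gamma-1}\right\rfloor,\\
P_{\rm II}&=2r+1+\left\lfloor\frac{2r}{\Gamma-1}\right\rfloor,\\
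P_{\rm III}&=2^{r+1}-1+2^r\left\lfloor\frac{2^{r+1}-2}{\Gamma-2^r}\right\rfloor
\qquad(\Gamma>2^r),
\end{align*}
according to its type. For type III and $\Gamma\le2^r$ there are methods of
arbitrarily high order. All these orders are attained by deterministic
methods with one starting vector in each phase.
\end{theorem}

Call $k\ge1$ \emph{admissible} if
\begin{equation}
\Gamma k\le p_k-1,
\label{adm}
\end{equation}
and regard $k=0$ as always admissible. Each formula in the theorem is the
value of $p_k$ at the largest admissible $k$. For type III and
$\Gamma\le2^r$ every $k$ is admissible. It is therefore enough to prove
that an inadmissible $k$ excludes all orders above $p_{k-1}$
(Corollary~\ref{barrier}), and that an admissible $k$ gives a method of
order $p_k$ (Corollary~\ref{attain}).

\section{The limits of recycling}
\label{sec:lower}

We couple $r+1$ diffusion problems in series. Each one applies an unknown
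rotation to its input. A few free products cannot carry a vector across
such a problem, and a Krylov phase is useful only once the input is known.
Thus $r$ phases leave the last output unknown.

\subsection{A chain of diffusion problems}

Fix integers $M,d\ge1$, a number $\mu\ge1$ and orthogonal matrices
$U_1,\dots,U_M\in\R^{d\times d}$. For $1\le i<3M$ let $O_i=I$, except that
$O_{M+i-1}=U_i$ for $1\le i\le M$. We refer to the position of $U_i$ as
\emph{edge $i$}. A \emph{block} is the symmetric matrix $L_*$ acting on
$X=(X_1,\dots,X_{3M})\in(\R^d)^{3M}$ with
\[
X^TL_*X=-\mu M^2\sum_{i=1}^{3M-1}\norm{X_{i+1}-O_iX_i}^2 .
\]
An orthogonal change of variables at each node turns $L_*$ into $d$ copies
of a discrete Neumann Laplacian. Its eigenvalues are
$-4\mu M^2\sin^2(i\pi/6M)$ for $0\le i<3M$. Hence, with $L_*^+$ the
pseudoinverse,
\begin{equation}
\norm{L_*}\le4\mu M^2,\qquad\norm{L_*^+}\le\mu^{-1}.
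\label{spec}
\end{equation}
Define an inlet and an outlet by
\[
\iota v=M^{-1/2}(\underbrace{v,\dots,v}_{M},0,\dots,0),\qquad
\omega X=3M^{-1/2}\sum_{i=2M+1}^{3M}X_i .
\]
They do not depend on the $U_i$, and $\norm{\iota}=1$, $\norm{\omega}=3$.
Let $\Pi$ be the orthogonal projector onto $\ker L_*$. The vector
$X=\Pi\iota v$ has $X_1=v/(3\sqrt M)$ and $X_{i+1}=O_iX_i$, so
\begin{equation}
\omega\Pi\iota=U_M\cdots U_1 .
\label{transport}
\end{equation}

Now let $L=\mathrm{diag}(L_0,\dots,L_r)$, where $L_j$ is a block with
matrices $U_{j,1},\dots,U_{j,M}$ of size $d_j$. We take $d_0=d$, and
$d_j=d_{j-1}$ for types I and II, and $d_j=d_{j-1}^2$ for type III. Fix an
integer $k\ge1$, a number $a\in(0,1]$ and a unit vector $v_0\in\R^d$.
Writing $u_{[j]}$ for the component in block $j$, consider
\begin{equation}
\begin{aligned}
u_{[0]}'&=L_0u_{[0]}+akt^{k-1}\iota v_0,\\
u_{[j]}'&=L_ju_{[j]}+\iota f(t,\omega u_{[j-1]}),\qquad 1\le j\le r,
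\end{aligned}
\label{hard}
\end{equation}
where $f(t,y)$ is $y$, $ty$ or $y\otimes y$ for types I, II or III. The
function $F$ in \eqref{hard} does not depend on the $U_{j,i}$. For type II
we have $F_u(0,\cdot)=0$, so $J_0=L$.

Define unit vectors $w_j=U_{j,M}\cdots U_{j,1}v_j$, where for $j\ge1$ we put
$v_j=w_{j-1}$ for types I and II, and $v_j=w_{j-1}\otimes w_{j-1}$ for type
III. Let $m_j=\chi^j(k)$ and $a_0=a$. Let $a_j=a_{j-1}/m_j$ for types I and
II, and $a_j=a_{j-1}^2/m_j$ for type III.

\begin{lemma}
\label{poly}
The system \eqref{hard} has a solution of the form
\begin{equation}
u_{[j]}(t)=a_j\sum_{i=0}^{m_j}t^{m_j-i}\mu^{-i}\zeta_{j,i},\qquad
\norm{\zeta_{j,i}}\le C,\qquad\omega\zeta_{j,0}=w_j .
\label{polyform}
\end{equation}
It satisfies Assumption~\ref{ass} with $\theta=0$, every $s$ and a constant
$\kappa$. Both $C$ and $\kappa$ depend only on $k$ and $r$.
\end{lemma}

\begin{proof}
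If $\phi$ is a polynomial, differentiation shows that
\begin{equation}
X(t)=\int_0^t\Pi\phi(\tau)\,d\tau-\sum_{i\ge0}(L_*^+)^{i+1}\phi^{(i)}(t)
\label{particular}
\end{equation}
solves $X'=L_*X+\phi$. By induction on $j$, the forcing of block $j$ is
\[
a_jm_j\sum_{i=0}^{m_j-1}t^{m_j-1-i}\mu^{-i}\phi_i,\qquad
\phi_0=\iota v_j,\quad\norm{\phi_i}\le C .
\]
Inserting this in \eqref{particular} and using \eqref{spec} gives
\eqref{polyform} with $\zeta_{j,0}=\Pi\iota v_j$. Then
$\omega\zeta_{j,0}=w_j$ by \eqref{transport}. Finally, $u$ and $F$ are
polynomials whose degrees and coefficient norms are bounded in terms of $k$
and $r$.
\end{proof}

\subsection{What the products reveal}

We draw all the $U_{j,i}$ independently from Haar measure. Consider first a
single block. A \emph{forward query} on edge $i$ asks for $U_iz$, and a
\emph{backward query} asks for $U_i^Tz$.

Each query records a pair of unit vectors $(x,y)$ with $y=U_ix$. In a
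forward query, $x$ is the normalised component of $z$ orthogonal to the
vectors $x$ already recorded on that edge. If this component vanishes, we
use in place of $z$ the first coordinate vector for which it does not. A
backward query is treated in the same way with the roles of $x$ and $y$
exchanged. The recorded pairs determine all the answers.

We call $y$ the \emph{fresh} vector of a forward query, and $x$ the fresh
vector of a backward query. By invariance of Haar measure and induction on
the number of queries, the $U_i$ remain independent given the recorded
pairs, and each is uniform subject to its own pairs (compare
\cite[Lemma 3]{Shamir}). So a fresh vector is uniform on the unit sphere of
the orthogonal complement of the earlier vectors of its kind on its edge.
If there are at most $K<d$ queries per edge, it follows that
\begin{equation}
\E\langle\text{fresh vector},z\rangle^2\le\frac1{d-K}
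\label{fresh}
\end{equation}
for every unit vector $z$ that is determined before the query.

Suppose that the sequence of edges and directions is fixed in advance, and
that an initial segment of the queries is declared \emph{early}. A forward
query is \emph{live} if it is on edge $1$ and is not early, or if it is on
an edge $i>1$ and comes after a live query on edge $i-1$. Backward queries
are never live. We write $\rms{X}=(\E\norm{X}^2)^{1/2}$.

\begin{lemma}
\label{chase}
Let $\Omega$ be a random element independent of $U_1,\dots,U_M$, and let the
unit vector $v$ be a function of $\Omega$. Let the argument of each query be
a function of $\Omega$ and the earlier pairs. Suppose that there are fewer
than $K<d$ queries per edge and that no query on edge $M$ is live. Let $P$
be the orthogonal projector onto the span of the early vectors $x$ on edge
$1$. Then there is a unit vector $\xi$ with
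\[
\rms{U_M\cdots U_1v-\xi}\le\sqrt2\left(\rms{Pv}+\frac{MK}{\sqrt{d-K}}\right)
\]
which, given $\Omega$ and all the recorded pairs, is uniform on the unit
sphere of a subspace of dimension greater than $d-K$.
\end{lemma}

\begin{proof}
Let $z_0=v$ and $z_i=U_iz_{i-1}$. Append forward queries on edges
$1,\dots,M$, in this order, with arguments $z_0,\dots,z_{M-1}$. They are all
live. Let $\xi$ be the fresh vector of the last one. It has the stated
conditional distribution.

The vector $z_{i-1}$ now lies in the span of the vectors $x_\nu$ on edge
$i$, so
\[
z_i=\sum_{\nu\text{ on edge }i}\langle x_\nu,z_{i-1}\rangle y_\nu=z_i^++z_i^-,
\]
where $z_i^+$ collects the live queries and $z_i^-$ the others. A query on
edge $1$ that is not live is early or backward. By \eqref{fresh},
\[
\rms{z_1^-}\le\rms{Pv}+\sqrt{K/(d-K)} .
\]
For $i>1$, orthonormality and the Cauchy--Schwarz inequality give
\[
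\norm{z_i^-}\le\norm{z_{i-1}^-}
+\Big(\sum_{\nu,\nu'}\langle x_\nu,y_{\nu'}\rangle^2\Big)^{1/2},
\]
where $\nu'$ runs over the live queries on edge $i-1$ and $\nu$ over the
queries on edge $i$ that are not live. If $\nu$ comes after $\nu'$, then
$\nu$ is backward, so $x_\nu$ is fresh. If $\nu$ comes before $\nu'$, we use
that $y_{\nu'}$ is fresh. In both cases \eqref{fresh} applies. There are at
most $K^2$ terms, and therefore
\[
\rms{z_M^-}\le\rms{Pv}+MK/\sqrt{d-K}.
\]
The only live query on edge $M$ is the appended one. Hence $z_M^+=c\xi$,
where $c\ge0$ by construction and $c^2=1-\|z_M^-\|^2$. It follows that
$\norm{z_M-\xi}^2=2-2c\le2\|z_M^-\|^2$.
\end{proof}

Now apply a method with $r$ phases and $\ell$ free products to \eqref{hard},
for one step from $u_0=0$, and choose
\[
M=\ell+1 .
\]
By adding products with the zero vector, we may assume that the phases have
fixed lengths, and that there are exactly $\ell$ free products before the
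first phase, between consecutive phases and after the last. The total
number $Q$ of products is independent of $d$. Put $K=2Q+1$.

A product with $L$ is determined by one forward and one backward query on
each edge of each block. The arguments of these queries are components of
the vector being multiplied, so we may take the edges in the order
$M,M-1,\dots,1$.

Let $\mathcal F_j$ be the $\sigma$-field generated by the random numbers of
the method, all matrices of the blocks other than $j$, and the pairs
recorded in block $j$ before phase $j+1$. For $j=r$ we include the pairs up
to the end of the step. Everything that the method knows at that moment is
$\mathcal F_j$-measurable.

\begin{lemma}
\label{hidden}
For $0\le j\le r$ there is a unit vector $\xi_j$ which, given
$\mathcal F_j$, is uniform on the unit sphere of a subspace of dimension
greater than $d_j-K$, and for which $\rms{w_j-\xi_j}\to0$ as $d\to\infty$.
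\end{lemma}

\begin{proof}
We apply Lemma~\ref{chase} to block $j$. Here $\Omega$ consists of the
random numbers and the other blocks, and $v=v_j$. The early queries are
those made up to the end of phase $j$, and there are none if $j=0$. They are
followed by $\ell$ free products. Since edges are queried in decreasing
order, the $i$th of these products has no live query beyond edge $i$. So
edge $M$ has no live query. It remains to show that $\rms{Pv_j}\to0$. This
is trivial for $j=0$, and we continue by induction.

We claim that the range of $P$ lies in an $\mathcal F_{j-1}$-measurable
subspace $Z$, with $\dim Z\le C$ for types I and II and $\dim Z\le Cd_{j-1}$
for type III, where $C$ is independent of $d$. The range of $P$ lies in the
span of the following vectors:
\begin{itemize}
\item the arguments of the early forward queries on edge $1$;
\item the images under $U_{j,1}^T$ of the arguments of the early backward
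queries on edge $1$;
\item the first $K$ coordinate vectors and their images under $U_{j,1}^T$.
\end{itemize}
The matrix $U_{j,1}$ and all arguments before phase $j$ are
$\mathcal F_{j-1}$-measurable. For types I and II, the arguments in block
$j$ during phase $j$ are components of vectors $L_j^iz_{[j]}$, with $z$ a
starting vector. These are also $\mathcal F_{j-1}$-measurable, which proves
the claim for those types. For type III, recall that $\mathcal F_{j-1}$
determines every block of $L$ except $L_{j-1}$. Each argument in phase $j$
is therefore an $\mathcal F_{j-1}$-measurable affine function of the
components in block $j-1$ of the earlier products of that phase. These
components are at most $3MQd_{j-1}$ real numbers. So each argument lies in
an $\mathcal F_{j-1}$-measurable subspace of dimension at most
$1+3MQd_{j-1}$, and the claim follows.

Let $P_Z$ be the orthogonal projector onto $Z$. Write $\xi=\xi_{j-1}$, and
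let $D>d_{j-1}-K$ be the dimension of the subspace in which it is uniform.
For types I and II,
\[
\rms{Pv_j}\le\rms{P_Z\xi}+\rms{w_{j-1}-\xi}
\le\sqrt{C/D}+\rms{w_{j-1}-\xi}\to0 .
\]
For type III we use the fourth moments of the sphere,
\[
\E\,\xi^{i}\xi^{i'}\xi^{l}\xi^{l'}=
\frac{\delta_{ii'}\delta_{ll'}+\delta_{il}\delta_{i'l'}+\delta_{il'}\delta_{i'l}}{D(D+2)},
\]
where superscripts denote coordinates in that subspace. They show that the
conditional second moment matrix of $\xi\otimes\xi$ has one eigenvalue $1/D$
and all others at most $2/D^2$. Hence
\[
\rms{Pv_j}\le\left(\frac1D+\frac{2Cd_{j-1}}{D^2}\right)^{1/2}
+2\rms{w_{j-1}-\xi}\to0 .\qedhere
\]
\end{proof}

\subsection{The local error of an arbitrary method}

\begin{theorem}
\label{local}
Let $k\ge1$ be an integer. There are $\kappa,C,c>0$, depending only on $k$
and $r$, with the following property. Let $h\le1$ and $\alpha\ge k$.
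Consider a step with $r$ phases, $\ell$ free products and a total number of
products bounded independently of $N$. Suppose that
\[
\mu:=\frac{\Lambda}{4(\ell+1)^2}\ge\frac Ch .
\]
Then there is a problem with $\norm{L}\le\Lambda$, satisfying
Assumption~\ref{ass} with $\theta=0$, this $\kappa$ and every $s$, for which
the step from $u_0=0$ gives
\[
\norm{u_0-u(0)}\le Ch^\alpha(h\mu)^{-k},\qquad
\E\norm{u_1-u(h)}\ge c\,h^{\chi^r(\alpha)} .
\]
\end{theorem}

\begin{proof}
Take \eqref{hard} with $M=\ell+1$ and $a=h^{\alpha-k}$, and the solution of
Lemma~\ref{poly}. By \eqref{spec}, $\norm{L}\le\Lambda$. Since $a_j\le a$ and
$m_j\ge k$, we have $\norm{u(0)}\le Ca\mu^{-k}$, which is the first estimate.

Put $\rho=a_rh^{m_r}$. The recursions for $a_j$ and $m_j$ show that $\rho$ is
a positive constant, depending on $k$ and $r$, times $h^{\chi^r(\alpha)}$. By
\eqref{polyform},
\[
\norm{\omega u_{[r]}(h)-\rho w_r}\le\rho/4
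\]
once $h\mu$ is large enough. By Lemma~\ref{hidden} we can choose $d$ so that
$\E\norm{w_r-\xi_r}\le1/4$. The vector $z=\omega(u_1)_{[r]}$ is
$\mathcal F_r$-measurable, and the conditional law of $\xi_r$ is symmetric.
Thus
\[
\E\norm{z-\rho\xi_r}=\tfrac12\E\big(\norm{z-\rho\xi_r}+\norm{z+\rho\xi_r}\big)\ge\rho .
\]
As $\norm{\omega}=3$, these three estimates give $\E\norm{u_1-u(h)}\ge\rho/6$.
Here the average includes the matrices $U_{j,i}$, so some fixed choice of
them gives at least $\rho/6$.
\end{proof}

\begin{corollary}
\label{barrier}
Let $\Gamma>1$ and let $k$ be inadmissible. Then, for any $\theta$, no
$(r,\beta)$-method has an order $p>p_{k-1}$ at stiffness exponent $\gamma$.
\end{corollary}

\begin{proof}
Order $p$ at $\gamma=\infty$ implies order $p$ at every finite $\gamma$, so
we may take $\gamma$ finite. The expression $\Gamma k-p_k+1$ is affine in $k$
and negative at $k=0$. Hence all larger integers are inadmissible too, and
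by increasing $k$ we may assume $p_{k-1}<p\le p_k$.

We have $\chi^r(k)=p_{k-1}<p$. The function
$p\mapsto\chi^r(p-(\Gamma-1)k)-p$ is nondecreasing. It is negative at $p_k$,
because $p_k-(\Gamma-1)k<k+1$. We can therefore choose
\[
\alpha>\max\{k,\;p-(\Gamma-1)k\}\qquad\text{with}\qquad\chi^r(\alpha)<p .
\]
Apply Theorem~\ref{local} with $\Lambda=h^{-\gamma}$. Then
$h\mu\ge h^{1-\Gamma+o(1)}$, so $\norm{u_0-u(0)}\le h^p$ for small $h$. The
error after one step is at least $ch^{\chi^r(\alpha)}$, contrary to
\eqref{order}.
\end{proof}

\begin{remark}
\label{exact}
The matrix in \eqref{hard} has at most $3M$ distinct eigenvalues, so
$\Kry_{3M}(L,z)$ is invariant. For types I and II the barrier therefore
persists if a phase returns $\psi(L)z$, or $\psi(J_n)z$, exactly for every
function $\psi$, provided the number of starting vectors is bounded
independently of $N$. It thus applies to exponential Runge--Kutta and IMEX
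Runge--Kutta formulae (type I), and to Rosenbrock and exponential Rosenbrock
formulae (type II), however their matrix functions and linear solves are
computed. Here $r$ is the number of sequential rounds of such operations.
\end{remark}

\section{Using substeps and a corrector to attain the barrier}
\label{sec:upper}

Fix an admissible $k$, and put $p=p_k$, $q=p$ and $s=q+2$. In this section
$h$ is small, and constants are independent of $h$, $N$ and $\Lambda$.

\subsection{The scheme}

Let $(A,b,c)$ be the $q$-stage Radau IIA method, with stability function
$R$. We use the following facts from \cite[Sections IV.5 and IV.14]{HW}. It
is a collocation method with $0<c_1<\dots<c_q=1$, and $b^T$ is the last row
of $A$. It is A-stable with $R(\infty)=0$. There is a positive diagonal
matrix $\Theta$ for which $\Theta A^{-1}+A^{-T}\Theta$ is positive definite.
In particular the eigenvalues of $A^{-1}$ have positive real parts, so
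$(I-zA)^{-1}$ is bounded on a half plane $\mathrm{Re}\,z\le c_0$ with
$c_0>0$.

Write $t=t_n$ and $y=u_n$. For $Y=(Y_1,\dots,Y_q)$ let
$\bF_\tau(Y)_i=F(t+c_i\tau,Y_i)$, and let $\bF=\bF_h$. The collocation
equations for a step of length $\tau$ are
\begin{equation}
\widehat Y^\tau=\one\otimes y+\tau(A\otimes I)
\big[(I\otimes L)\widehat Y^\tau+\bF_\tau(\widehat Y^\tau)\big].
\label{coll}
\end{equation}
One step of the scheme has three parts.

\emph{Predictor.} If $k=0$, take $Y^0=\one\otimes y$. If $k\ge1$, solve
\eqref{coll} on a short substep of length
\[
\delta=h^\Gamma|\log h|^2\le h .
\]
Let $\pi$ be the polynomial of degree at most $q$ with $\pi(0)=y$ and
$\pi(c_i\delta)=\widehat Y_i^\delta$. Extrapolate its Taylor polynomial of
degree $k$:
\begin{equation}
Y_i^0=\sum_{j=0}^k\frac{(c_ih)^j}{j!}\pi^{(j)}(0).
\label{pred}
\end{equation}

\emph{Sweeps.} For $j=1,\dots,r$ solve the linear system
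\begin{equation}
Y^j=\one\otimes y+h(A\otimes I)
\big[(I\otimes L)Y^j+\bF(Y^{j-1})+B^j(Y^j-Y^{j-1})\big],
\label{sweep}
\end{equation}
where $B^j$ is $0$, $I\otimes F_u(t,y)$ or $\bF'(Y^{j-1})$ for types I, II
or III.

\emph{Corrector.} Set
\begin{equation}
u_{n+1}=Y_q^r+h\sum_{i=1}^qb_iD_i,\qquad
D=\bF(Y^r)-\bF(Y^{r-1})-B^r(Y^r-Y^{r-1}).
\label{corr}
\end{equation}
This is the usual Runge--Kutta update, written so that it needs no product
with $L$.

We first analyse the scheme with all equations solved exactly. The theorem
of Crouzeix and Palencia \cite{CP} gives
$\norm{\psi(\tau L)}\le(1+\sqrt2)\sup_\Sigma|\psi|$ for $\tau>0$ and rational
$\psi$ bounded on $\Sigma$. Hence $G_\tau=(I-\tau A\otimes L)^{-1}$ is
uniformly bounded. We have $R(z)=1+z+O(z^2)$ and $R(\infty)=0$, and $|R|<1$
in the open left half plane. So on $\Sigma$, with positive constants,
\[
|R(z)|\le e^{-c\min(|z|,1)},\qquad
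c\min(|z|,1)\le|1-R(z)|\le C\min(|z|,1).
\]
With $\mathcal R=R(hL)$ it follows that
\begin{equation}
\norm{\mathcal R^n}\le C,\qquad
\norm{\mathcal R^n(I-\mathcal R)}\le\frac C{n+1}.
\label{smooth}
\end{equation}
Let $\tilde b_i(z)$ be the entries of $b^T(I-zA)^{-1}$. Since
$\tilde b_i(0)=b_i$, we can also write
\begin{equation}
b_i-\tilde b_i(z)=(1-R(z))\psi_i(z)
\label{factor}
\end{equation}
with $\psi_i$ rational and bounded on $\Sigma$.

\subsection{The local error of the scheme}

The predictor can amplify an error in $y$ by the large factor
$(h/\delta)^k$. To follow this effect we introduce
\[
\varepsilon=h\delta^k,\qquad\sigma=h^p/\varepsilon,
\]
with $\varepsilon=h$ if $k=0$. Admissibility \eqref{adm}, or $p\ge2$ when
$k=0$, gives
\begin{equation}
\sigma\le|\log h|^{-2}.
\label{sigma}
\end{equation}
Write $y=u(t)+e$ with $e=\varepsilon v$. We regard all quantities in the step
as functions of $t\in[0,1-h]$ and $\norm{v}\le1$. The notation $X=O_1(\lambda)$
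means that $X$ and its first derivatives in $t$ and $v$ are bounded by
$C\lambda$. Such bounds multiply, by the product rule.

\begin{lemma}
\label{colllemma}
Let $0<\tau\le h$ and $\bar Y_i^\tau=u(t+c_i\tau)$. Then \eqref{coll} has a
solution with $\widehat Y^\tau-\bar Y^\tau=O_1(\varepsilon+\tau^{q+1})$.
Moreover
\begin{equation}
\widehat Y_q^h-u(t+h)=\mathcal Re+O(h\norm{e}+h^{q+1}),
\label{radau}
\end{equation}
and $Y^0-\widehat Y^h=O_1(h^{k+1})$.
\end{lemma}

\begin{proof}
The vector $\bar Y^\tau$ satisfies \eqref{coll}, with $y$ replaced by $u(t)$,
up to a quadrature error $\Delta=O_1(\tau^{q+1})$ that involves only
derivatives of $u$. The difference $X=\widehat Y^\tau-\bar Y^\tau$ must solve
\[
X=G_\tau(\one\otimes e-\Delta)+\tau G_\tau(A\otimes I)
\big[\bF_\tau(\bar Y^\tau+X)-\bF_\tau(\bar Y^\tau)\big].
\]
The right side is a contraction on $\norm{X}\le1/2$, and its fixed point
satisfies $\norm{X}\le C(\norm{e}+\tau^{q+1})$. The fixed point is
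differentiable by the implicit function theorem. If $\partial$ is a derivative
in $t$ or $v$, then $\partial$ of the bracket is bounded by
$C(\norm{X}+\norm{\partial X})$. This gives the $O_1$ bound. The last
component of $G_h(\one\otimes e)$ is $\mathcal Re$, which gives \eqref{radau}.

For $k\ge1$ we have $\delta^{q+1}\le\varepsilon$. Comparing $\pi$ with the
interpolant of $u$ at the same nodes, we find
\[
\pi^{(j)}(0)-u^{(j)}(t)=O_1(\delta^{-j}\varepsilon),\qquad0\le j\le k .
\]
Since $h^j\delta^{-j}\varepsilon\le h^{k+1}$, Taylor's theorem and \eqref{pred}
give $Y^0-\bar Y^h=O_1(h^{k+1})$. The same bound is immediate for $k=0$. The
last assertion follows because $\varepsilon+h^{q+1}\le2h^{k+1}$.
\end{proof}

The local error is only $O(h^p)$, but the corrector gives its leading part a
factor $I-\mathcal R$.

\begin{lemma}
\label{locallemma}
If $\norm{e}\le\varepsilon$, then
\begin{equation}
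u_{n+1}-u(t+h)=\mathcal Re+(I-\mathcal R)\eta(t,e)+O(h\norm{e}+h^{p+1}),
\label{rec}
\end{equation}
where
\begin{equation}
\norm{\eta(t,0)}+\norm{\partial_t\eta(t,0)}\le Ch^p,\qquad
\norm{\eta(t,e)-\eta(t,0)}\le C\sigma\norm{e}.
\label{eta}
\end{equation}
\end{lemma}

\begin{proof}
Put $E^j=Y^j-\widehat Y^h$ and
$S^j=\int_0^1\bF'(\widehat Y^h+\tau E^j)\,d\tau$, so that
$\bF(Y^j)-\bF(\widehat Y^h)=S^jE^j$. Subtracting \eqref{coll} from
\eqref{sweep} gives
\begin{equation}
E^j=hG_h(A\otimes I)\big[B^jE^j+(S^{j-1}-B^j)E^{j-1}\big].
\label{Ej}
\end{equation}
Suppose that $E^{j-1}=O_1(h^a)$ with $a\ge1$. All arguments of $F$ are then
within $O(h)$ of the solution. By the mean value theorem in integral form,
$S^{j-1}-B^j$ is $O_1(1)$, $O_1(h)$ or $O_1(h^a)$ for types I, II or III. In
each case
\[
(S^{j-1}-B^j)E^{j-1}=O_1(h^{\chi(a)-1}).
\]
As $B^j=O_1(1)$, equation \eqref{Ej} has a unique solution, and
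$E^j=O_1(h^{\chi(a)})$. Starting from $a=k+1$ we obtain $E^r=O_1(h^p)$ and
\[
D=(S^r-B^r)E^r-(S^{r-1}-B^r)E^{r-1}=O_1(h^{p-1}).
\]
For $j=r$ the bracket in \eqref{Ej} equals $S^rE^r-D$. The last row of
$(I-zA)^{-1}A$ is $b^T(I-zA)^{-1}$. Therefore
\[
u_{n+1}-\widehat Y_q^h=E_q^r+h\sum_ib_iD_i
=h\sum_i\big(b_iI-\tilde b_i(hL)\big)D_i+O(h^{p+1}).
\]
With \eqref{factor} and \eqref{radau} this proves \eqref{rec} for
$\eta=h\sum_i\psi_i(hL)D_i$. Since $\eta=O_1(h^p)$ and $e=\varepsilon v$, the
bounds \eqref{eta} follow.
\end{proof}

\subsection{The global error}

\begin{lemma}
\label{global}
The scheme satisfies \eqref{order}. This remains true if the predictor and
each sweep are computed with an error $O(h^{p+1})$.
\end{lemma}

\begin{proof}
Near the solution, \eqref{sweep} and \eqref{corr} are Lipschitz functions of
the preceding stage vectors, uniformly in $L$, because $G_h$ is bounded. The
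stated errors therefore only add $O(h^{p+1})$ to \eqref{rec}.

Let $e_n=u_n-u(t_n)$ and $\bar e_n=\max_{j\le n}\norm{e_j}$. By \eqref{sigma},
$\bar e_0\le h^p\le\varepsilon$. Assume that $\bar e_{n-1}\le\varepsilon$. Then
\eqref{rec} and \eqref{smooth} give
\[
e_n=\mathcal R^ne_0+\sum_{j<n}\mathcal R^{n-1-j}(I-\mathcal R)\eta(t_j,e_j)
+O\Big(h^p+h\sum_{j<n}\bar e_j\Big).
\]
With $\eta_j=\eta(t_j,0)$, summation by parts gives
\[
\sum_{j<n}\mathcal R^{n-1-j}(I-\mathcal R)\eta_j
=\eta_{n-1}-\mathcal R^n\eta_0-\sum_{j=1}^{n-1}\mathcal R^{n-j}(\eta_j-\eta_{j-1}),
\]
which is $O(h^p)$ by \eqref{eta}. By \eqref{smooth} and \eqref{eta}, the
differences $\eta(t_j,e_j)-\eta_j$ contribute at most
$C\sigma|\log h|\,\bar e_n$. The same estimates hold at all earlier indices,
so
\[
\bar e_n\le Ch^p+C\sigma|\log h|\,\bar e_n+Ch\sum_{j<n}\bar e_j .
\]
By \eqref{sigma} the middle term can be absorbed on the left. The discrete
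Gronwall lemma then gives $\bar e_n\le C'h^p=C'\sigma\varepsilon$, with $C'$
independent of $n$. This is at most $\varepsilon$ for small $h$, which closes
the induction.
\end{proof}

\subsection{One Krylov subspace for each sweep}

\begin{lemma}
\label{krylov}
A sweep can be computed with error $O(h^{p+1})$ from at most $q$ free
products and one phase of the corresponding type. The phase has one starting
vector, and its length is independent of $N$.
\end{lemma}

\begin{proof}
After multiplication by $A^{-1}\otimes I$, the matrix of \eqref{sweep} is
\[
\mathcal M=A^{-1}\otimes I-hI\otimes L-hB^j .
\]
In the inner product with weight $\Theta\otimes I$ it is coercive, with a
constant independent of $L$. Its norm is at most $C\lambda$, where
$\lambda=1+h\Lambda$. Richardson iteration with a parameter proportional to
$\lambda^{-2}$ therefore contracts by a factor $1-c\lambda^{-2}$.

Let $X^0$ be an initial guess with residual $\varrho$, and let $\mathcal V$ be
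a subspace that contains $\Kry_m(\mathcal M,\varrho)$. The $m$th Richardson
iterate lies in $X^0+\mathcal V$. By C\'ea's lemma, the Galerkin solution in
$X^0+\mathcal V$ for this inner product has error at most
\begin{equation}
C\lambda(1-c\lambda^{-2})^m\norm{\varrho}.
\label{cea}
\end{equation}
For type III take $X^0=0$ and $\mathcal V=\Kry_m(\mathcal M,\varrho)$. Here
$\norm{\varrho}\le C$.

For types I and II write $B^j=I\otimes B$ and $J=L+B$, so that $J$ is $L$ or
$J_n$. Let $\phi$ be the polynomial of degree less than $q$ with
$\phi(c_ih)=F(t+c_ih,Y_i^{j-1})-BY_i^{j-1}$. The sweep is the collocation
method for $X'=JX+\phi$, $X(0)=y$. With $q$ free products form
\[
z_0=y,\qquad z_{i+1}=Jz_i+\phi^{(i)}(0),\qquad0\le i<q .
\]
The polynomial $X(\tau)=\sum_{i<q}\tau^iz_i/i!$ satisfies
\[
X'-JX-\phi=-\frac{\tau^{q-1}}{(q-1)!}\,z_q .
\]
So the guess $X_i^0=X(c_ih)$ has a residual in $\R^q\otimes z_q$, of norm at
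most $C(\Lambda+h^{-1})^q$. Since $\mathcal M=A^{-1}\otimes I-hI\otimes J$, we
may take $\mathcal V=\R^q\otimes\Kry_m(J,z_q)$.

In all three cases \eqref{cea} is at most $h^{p+1}$ for an $m$ that is
independent of $N$.
\end{proof}

For types I and II the projected matrix is $A^{-1}\otimes I-hI\otimes H_m$. A
single pair $V_m,H_m$ is thus recycled for all $q$ substeps of the sweep.

\begin{corollary}
\label{attain}
Under the hypotheses of Theorem~\ref{main}, for each admissible $k$ there is
a deterministic $(r,\beta)$-method of order $p_k$ at stiffness exponent
$\gamma$, with one starting vector in each phase.
\end{corollary}

\begin{proof}
By Lemmas~\ref{global} and~\ref{krylov}, it remains to compute the predictor
with free products. There is nothing to do for $k=0$, which covers
$\gamma=\infty$. For $k\ge1$ it is enough to find $\widehat Y^\delta$ with
error $h^{p+1}\delta^k$, and this tolerance exceeds a fixed power of $h$. The
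iteration
\[
Y\mapsto G_\delta\big(\one\otimes y+\delta(A\otimes I)\bF_\delta(Y)\big),
\]
started at $\one\otimes y$, contracts by a factor $O(h)$. So we need a bounded
number of applications of $G_\delta$ to bounded vectors, each accurate to a
fixed power of $h$. Note that $\delta\Lambda=h^{-2\beta}|\log h|^2$.

If $\beta=0$, use the Richardson iteration of Lemma~\ref{krylov} with
$\delta$ in place of $h$ and $B^j=0$. It takes
$O((\delta\Lambda)^2|\log h|)=O(|\log h|^5)$ products.

If $\theta=0$, approximate the entries of $(I-zA)^{-1}$ by polynomials on
$[-\delta\Lambda,0]$. They are analytic and uniformly bounded inside the
Bernstein ellipse of this interval with right vertex $c_0$, whose parameter is
$\vartheta\ge1+c(\delta\Lambda)^{-1/2}$. The Chebyshev truncation of degree $m$
has error $O(\vartheta^{-m}/(\vartheta-1))$ \cite[Theorem 8.2]{Tref}. Hence
$O((\delta\Lambda)^{1/2}|\log h|)=O(h^{-\beta}|\log h|^2)$ products suffice.
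\end{proof}

Corollaries~\ref{barrier} and~\ref{attain} together prove
Theorem~\ref{main}.

\begin{remark}
For $\beta=0$, a bounded number of free products suffices except possibly at
the values of $\gamma$ where the maximal order jumps. This is clear for
$k=0$. If $k\ge1$ and \eqref{adm} is strict, take instead
$\delta=h^{\gamma'}$, where $\gamma'>\gamma$ and $\gamma'k<p_k-1$. Then
\eqref{sigma} still holds and $\delta\Lambda$ is a positive power of $h$. A
fixed number of terms of the Neumann series therefore applies $G_\delta$
accurately enough.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Diffusion problems with few free products}

For a second order elliptic operator on a mesh of width $\Delta x$ we have
$\norm{L}\sim\Delta x^{-2}$. The scaling $h\sim\Delta x$ corresponds to
$\gamma=2$, and $h\sim\Delta x^{1/2}$ to $\gamma=4$. Table~\ref{tab} lists some
values from Theorem~\ref{main}.

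\begin{table}[h]
\centering
\begin{tabular}{cc|ccccc}
$r$ & type & $\gamma=3/2$ & $\gamma=2$ & $\gamma=3$ & $\gamma=4$ & $\gamma=\infty$\\
\hline
1 & I   & 4 & 3 & 2 & 2 & 2\\
1 & II  & 7 & 5 & 4 & 3 & 3\\
1 & III & $\infty$ & $\infty$ & 7 & 5 & 3\\
\hline
2 & I   & 7 & 5 & 4 & 3 & 3\\
2 & II  & 13 & 9 & 7 & 6 & 5\\
2 & III & $\infty$ & $\infty$ & $\infty$ & $\infty$ & 7
\end{tabular}
\caption{Maximal order with $r$ Krylov phases per step and $\beta=0$. An entry
$\infty$ means that arbitrarily high orders are attained.}
\label{tab}
\end{table}

The first row limits every extension of the ETD1 recycling scheme of
\cite{LS} by further substeps and correctors. The second row does the same
for recycling with the Jacobian. The third row shows that at $\gamma=2$ a
single subspace gives any order, provided it is generated by the Newton matrix
of all the substeps.

For unrestricted stiffness and an integer $p\ge2$, the least number of phases
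that gives order at least $p$ is
\[
p-1,\qquad\lceil(p-1)/2\rceil,\qquad\lceil\log_2(p+1)\rceil-1
\]
for the three types. By Remark~\ref{exact}, the methods of \cite{Luan,LA} are
one sequential round above the minimum. Order five needs exactly two
subspaces of the Jacobian.

\subsection{The price of high order with one subspace}

Let $L$ be symmetric, let $\gamma$ be finite, and take one phase of type I. By
Theorem~\ref{main}, a budget $\beta<(\gamma-1)/2$ allows order at least $p$,
for an integer $p\ge3$, if and only if
\[
\beta\ge\frac{\gamma-1}2-\frac1{2p-4}.
\]
When the right side is positive, the number of free products that is needed,
and that suffices, is therefore
\[
h^{1/(2p-4)+o(1)}\,(h\Lambda)^{1/2}.
\]
This grows like a power of $1/h$. It is nevertheless a vanishing fraction of
the usual Krylov dimension $(h\Lambda)^{1/2}$.

\section{Conclusions}

We have found the maximal order, in the sense of Definition~\ref{def:order},
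of one-step methods with a given number of Krylov phases. The order depends on
the stiffness and on the budget of free products only through
$\gamma-2\beta$. For positive $\beta$ and finite $\gamma$ we proved sharpness
only for symmetric $L$. The high order recycling schemes envisaged in
\cite{LS} exist for moderate stiffness. With one subspace of $L$ and
polylogarithmically many further products, they do not exist for $\gamma>2$.

The barriers are worst case statements over systems of unrestricted dimension.
They do not apply to multistep methods, which can reach any order with one
projection per step once starting values are available \cite{HO11}. Our
optimal schemes apply rational functions to the projected matrix, and we have
analysed them in exact arithmetic only. Their behaviour under rounding and
their practical efficiency remain to be studied. It would also be interesting
to know the maximal order between types II and III, when the $N\times N$
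Jacobian may be re-evaluated but block matrices are not allowed.

\end{document}
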